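# Spurious Factors of the Unconstrained Huber Estimator in Large-dimensional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The element-wise Huber estimator of a large factor model is computed without bounds on loadings and scores, whereas its theory confines them to compact sets. We study how far this restriction can be lifted, for global minimizers, a fixed Huber parameter, bounded strong factors and $N\asymp T\asymp n$. With the correct number of factors it can be lifted: the mean squared error is $O_p(1/n)$ for independent, symmetric, uniformly integrable errors with some mass near zero. With too many factors it cannot. For every fixed number of spare factors, we give independent heteroskedastic Gaussian errors under which all spurious eigenvalues have exact order $n^{-2/3}$, against $O_p(1/n)$ for principal components and for the constrained estimator. For one spare factor we prove the matching upper bound when the errors are also sub-exponential. Rank minimization with a threshold $P\to0$ is then consistent throughout this class if and only if $Pn^{2/3}\to\infty$. If the errors are only pairwise independent, the spurious eigenvalues can exceed $n^{-\delta}$ for any given $\delta>0$, even when the errors are sub-Gaussian and their spectral norm is that of Gaussian white noise.

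## 1. Introduction

The number of factors in a large panel is rarely known, and a common response is to fit more factors than needed. For principal component analysis (PCA) this costs little. Let the panel be $N\times T$, with $N\asymp T$ and $n=\min\{N,T\}$. If the error matrix has spectral norm $O_p(\sqrt n)$, Weyl's inequality makes every superfluous normalized eigenvalue $O_p(1/n)$. Moon and Weidner (2015), Barigozzi and Cho (2020) and Liao et al. (2026) develop the theory of overfitted least squares in depth.

Concern about heavy tails has led to estimators that replace the square by a Lipschitz loss. Chen et al. (2021) use the check loss, and He et al. (2023) use the loss of Huber (1964). For the element-wise Huber estimator, He et al. prove the rate $1/n$ when the number $r$ of factors is known (their Theorem 3.1). When $k>r$ factors are fitted, they bound the superfluous eigenvalues by $O_p(1/n)$. Counting the eigenvalues above a threshold $P$, a rule called rank minimization, is then consistent whenever $P\to0$ and $Pn\to\infty$ (their Theorem 3.3). They recommend $P=n^{-1/3}$.

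These theorems concern a minimizer whose loadings and scores lie in fixed compact sets. So do those of Chen et al. (2021) and their recent extension to dependent errors by Liu (2026). Convex Huber methods likewise constrain the entries of the fit (Elsener and van de Geer, 2018; d'Orsi et al., 2021). Yet neither the optimization problem (2.5) of He et al. nor their algorithm has such a constraint. This raises the question whether compactness is only a convenience of proof.

Our contributions are as follows. First, compactness can be removed when $k=r$, for independent, symmetric and uniformly integrable errors with some mass near zero. Secondly, it cannot be removed for any $k>r$. In a Gaussian model that meets the assumptions of Theorem 3.3 of He et al., the unconstrained minimizer has spurious eigenvalues of exact order $n^{-2/3}$. For $k=r+1$ we show that this is the worst possible order under sub-exponential tails, which gives a necessary and sufficient condition on $P$. Thirdly, under pairwise independence there is no polynomial rate at all. In particular, the recommended threshold can select all $k$ factors, on data where the same rule applied to PCA selects $r$. Neither example contains gross outliers.

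The algebra behind our first example is known. A matrix supported on one row and one column is a limit of rank-one matrices once the common entry is disregarded. Tanner et al. (2019), following Kumar et al. (2014), use this to show that robust PCA can have no solution. Han et al. (2024) show that singular value decompositions based on element-wise losses have low breakdown points under contamination. Liu (2026, Proposition 2) gives uncorrelated errors that defeat the constrained quantile estimator by hiding a pervasive factor. In our examples, by contrast, the minimizer exists, the errors are light-tailed and the constrained estimator works. To our knowledge, the exponent $2/3$, the matching upper bound and the staircase construction of our second example are new.

Section 2 defines the estimator and the two examples. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

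We write $s_j(A)$ for the $j$th largest singular value of $A$. The norms $\|A\|$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_{\max}$ are the spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms. The matrix $A_{IJ}$ agrees with $A$ on $I\times J$ and vanishes elsewhere, and $A_I$ keeps only the rows in $I$. Positive constants $c,C$ do not depend on $N,T$ and may change between lines. "W.h.p." means with probability tending to one.

## 2. Methodology

### 2.1 The unconstrained Huber estimator

We observe
$$Y_{it}=l_i^\top f_t+\epsilon_{it},\qquad\text{that is,}\qquad Y=\Theta+E,\quad \Theta=LF^\top,$$
with $l_i,f_t\in\mathbb R^r$. The integers $k\ge r\ge1$ and the parameter $\tau>0$ are fixed, and $m=k-r$ is the number of spare factors. Let $H(x)=x^2/2$ for $|x|\le\tau$ and $H(x)=\tau|x|-\tau^2/2$ otherwise. For a matrix or vector $A$, let $\mathcal H(A)$ be the sum of $H$ over its entries. The estimator is
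$$\widehat X\in\operatorname*{argmin}_{\operatorname{rank}(X)\le k}\mathcal H(Y-X).\tag{2.1}$$
A minimizer exists because the loss is coercive and the feasible set is closed. Our results hold for every minimizer.

Write $\widehat X=\widehat L\widehat F^\top$ with $\widehat L^\top\widehat L/N=I_k$ and $\widehat F^\top\widehat F/T$ diagonal. The ordered diagonal entries and the rank minimization estimator are
$$\widehat\sigma_j=\frac{s_j(\widehat X)^2}{NT},\qquad \widehat r=\sum_{j=1}^k 1\{\widehat\sigma_j>P\}.$$
Since $\|\widehat X-\Theta\|_F^2/(NT)\ge\widehat\sigma_{r+1}$, a lower bound on a spurious eigenvalue also bounds the mean squared error from below.

### 2.2 Two error designs

Let $m\ge1$.

**The cross.** Let $l_i=0$ for $i\le m$ and $f_t=0$ for $t\le m$. The errors are independent, with $\epsilon_{it}\sim\mathcal N(0,B^2)$ if $\min(i,t)\le m$ and $\epsilon_{it}\sim\mathcal N(0,1)$ otherwise. Here $B$ is a constant. Thus $m$ series and $m$ dates are more volatile than the rest.

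To motivate the exponent, take $m=1$, and let $x$ and $y$ be the errors in the volatile row and column, without their common entry. The rank-one matrix
$$\begin{pmatrix}K&x^\top\\ y&yx^\top/K\end{pmatrix}$$
reproduces both. Its corner falls in the linear part of the loss and costs about $K$. Its lower right block falls in the quadratic part and costs about $n^2/K^2$. Balancing the two suggests $K\asymp n^{2/3}$, and hence $K^2/(NT)\asymp n^{-2/3}$.

**The staircase.** Fix an integer $q\ge2$ and a constant $B$. Put $n_0=\lceil\log^5n\rceil$, and let $\ell$ be the largest integer with
$$\mathcal A:=n_0^2q^\ell\le n/\sqrt{\log n}.$$
For $0\le a\le\ell$ and $1\le j\le m$, choose disjoint row sets $I_{a,j}$ of size $n_0q^a$ and disjoint column sets $J_{a,j}$ of size $n_0q^{\ell-a}$. This uses at most $2mn/n_0$ rows and as many columns. Let $S$ equal $B$ on each block $I_{a,j}\times J_{a,j}$ and zero elsewhere. Set
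$$\epsilon_{it}=\omega_i\omega'_tS_{it}+z_{it},$$
where the $\omega_i,\omega'_t$ are uniform signs, the $z_{it}$ are standard normal, and all are independent.

These errors are pairwise independent, and mutually independent within any one row or any one column. Each has law $\mathcal N(0,1)$ or $\frac12\mathcal N(-B,1)+\frac12\mathcal N(B,1)$. Since $\|S\|=B\sqrt{\mathcal A}=o(\sqrt n)$, the spectral norm of $E$ differs from that of $(z_{it})$ by $o(\sqrt n)$.

## 3. Theoretical Properties

### 3.1 Technical Assumptions

The loadings and factors are nonrandom, or are conditioned upon.

**Assumption 1.** $N\asymp T$, $\max_i\|l_i\|+\max_t\|f_t\|\le C$, and the smallest eigenvalues of $L^\top L/N$ and $F^\top F/T$ are at least $c$.

**Assumption 2.** The $\epsilon_{it}$ are mutually independent.

**Assumption 3.** Each $\epsilon_{it}$ is symmetric about zero, and $\mathbb P(|\epsilon_{it}|\le\tau/2)\ge c$.

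**Assumption 4.** $\mathbb E\exp(|\epsilon_{it}|/C)\le2$ for all $i,t$.

The errors of the cross satisfy Assumptions 2–4. They also satisfy Assumptions 2 and 3 of He et al. (2023), which allow the density to vary with $(i,t)$. The errors of the staircase satisfy the same conditions, except that their independence is only pairwise. In both designs $\|E\|=O_p(\sqrt n)$, so the spurious eigenvalues of PCA are $O_p(1/n)$.

### 3.2 Asymptotic properties of the fit and of its spurious eigenvalues

We begin with the upper bounds.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold.*

*(i) If $k=r$ and the errors are uniformly integrable over $i,t,N,T$, then $\|\widehat X-\Theta\|_{\max}=o_p(1)$ and $\|\widehat X-\Theta\|_F^2/(NT)=O_p(1/n)$.*

*(ii) If $k=r+1$ and Assumption 4 holds, then w.h.p.*
$$\widehat\sigma_{r+1}\le\|\widehat X-\Theta\|_F^2/(NT)\le Cn^{-2/3}.$$

Uniformly bounded second moments are enough for (i). The next theorem shows that the slower rate in (ii) is attained.

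**Theorem 3.2.** *Let $k>r$, and consider the cross under Assumption 1. There are constants $B_0,c,C$, not depending on $B$, such that for every fixed $B\ge B_0$, w.h.p.*
$$cB^{8/3}n^{-2/3}\le\widehat\sigma_k\le\widehat\sigma_{r+1}\le CB^{8/3}n^{-2/3}.$$

Under pairwise independence, the spurious factors can be almost as strong as the true ones.

**Theorem 3.3.** *Let $k>r$ and $\delta>0$. There are constants $q,B$ such that, for the staircase errors and any common component satisfying Assumption 1, w.h.p. $\widehat\sigma_k>n^{-\delta}$.*

The absence of a constraint is responsible for both lower bounds. If (2.1) is restricted to $\|X\|_{\max}\le M$, for a constant $M\ge\|\Theta\|_{\max}$, then $\widehat\sigma_{r+1}=O_p(1/n)$ in both designs (Remark C.1).

### 3.3 Rank minimization and its Consistency

**Corollary 3.4.** *Let $P\to0$ be a deterministic positive sequence.*

*(i) For $k=r+1$, we have $\mathbb P(\widehat r=r)\to1$ in every model satisfying Assumptions 1–4 if and only if $Pn^{2/3}\to\infty$. This condition is necessary for every $k>r$.*

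*(ii) If $k>r$ and $P\le n^{-\delta}$ for some $\delta>0$, then there is a model with pairwise independent errors, satisfying Assumptions 1, 3 and 4, in which $\mathbb P(\widehat r=k)\to1$.*

*(iii) Let $k\ge r$, and let Assumptions 1–4 hold. Obtain $\widetilde X$ by clipping the entries of $\widehat X$ to $[-M,M]$, for a constant $M\ge\|\Theta\|_{\max}$. Rank minimization based on the singular values of $\widetilde X$ is consistent whenever $Pn\to\infty$.*

Part (iii) restores the original range of thresholds without changing the optimization problem. It is in the spirit of the eigenvector capping of Barigozzi and Cho (2020).

## 4. Conclusions and Discussions

Compactness is dispensable for the correctly specified Huber estimator and essential to the rate $1/n$ of the overfitted one. The linear growth of the loss makes a large residual cheap, whether it comes from the data or from the fit. A spare factor uses this by creating a few very large fitted values in order to absorb many moderate errors.

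Several questions remain. For independent errors and $k\ge r+2$, we have shown that the order $n^{-2/3}$ occurs, but not that it is the worst. Theorem 3.1(ii) does not cover polynomial tails, and Theorem 3.2 uses heteroskedasticity. Finally, like He et al. (2023), we study global minimizers. Iterative Huber regression may stop at a different stationary point.

# APPENDIX

Dividing the data by $\tau$, we take $\tau=1$. The standard normal variables of Section 2.2 then have another fixed variance, and we keep the letter $B$ for $B/\tau$.

Besides Hoeffding's inequality, symmetrization, contraction and Dudley's tail bound, we use two standard results.

* A $d_1\times d_2$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt{d_1}+\sqrt{d_2}+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5).
* Let $Z=\sup_h\sum_jh_j(\zeta_j)$ with independent $\zeta_j$. If, for each $h$, the squared lengths of the ranges of the $h_j$ sum to at most $v$, then $\mathbb P(Z>\mathbb EZ+u)\le e^{-u^2/(4v)}$. This is the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26).

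Both $H$ and $\psi=H'$ are 1-Lipschitz, and
$$\begin{gathered}\tfrac12\min(x^2,|x|)\le H(x)\le\min(x^2/2,|x|),\qquad |x|\le H(x)+\tfrac12,\\ H(x+y)\le2H(x)+2H(y),\qquad \mathcal H(A)\ge H(\|A\|_F).\end{gathered}$$
The last inequality holds because $z\mapsto H(\sqrt z)$ is concave and vanishes at zero. We use these facts without comment. The remainder $\rho(e,x)=H(e-x)-H(e)+\psi(e)x$ satisfies
$$0\le\rho(e,x)\le x^2/2,\qquad \rho(e,x)\ge H(x)/2\ \text{ if }|e|\le\tfrac12,\tag{1}$$
as one sees by differentiating in $x$.

Put $U=L(L^\top L)^{-1/2}$ and $V=F(F^\top F)^{-1/2}$. Their rows $U_i,V_t$ have norm at most $C/\sqrt n$, and the singular values of $U^\top\Theta V$ are of order $n$. Separating the entries of $A$ that exceed one in absolute value gives
$$\|AV\|_F\le\sqrt{2\mathcal H(A)}+C\mathcal H(A)/\sqrt n,\tag{2}$$
and the same bound holds for $\|A^\top U\|_F$.

Define $\widehat\Delta=\widehat X-\Theta$ and
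$$Q(\Delta)=\mathcal H(E-\Delta)-\mathcal H(E),\qquad g_{it}(x)=\mathbb E[H(\epsilon_{it}-x)-H(\epsilon_{it})],\qquad \varphi(d)=d\log\frac{e(N+T)}d .$$
The function $\varphi$ increases on $(0,N+T]$. Under Assumption 3,
$$cH\le g_{it}\le H.\tag{3}$$
The lower bound follows from (1) and $\mathbb E\psi(\epsilon_{it})=0$. The upper bound follows from $g_{it}'(x)=\frac12\mathbb E[\psi(\epsilon_{it}+x)-\psi(\epsilon_{it}-x)]\le\min(x,1)$ for $x\ge0$.

Call a matrix *$d$-supported* if it has rank at most $2k$, at most $d$ nonzero rows and at most $d$ nonzero columns. Under Assumptions 2–4, (3) and Lemma A.1 below show that w.h.p.
$$c\mathcal H(\Delta)-C\varphi(d)\le Q(\Delta)\le2\mathcal H(\Delta)+C\varphi(d)\tag{4}$$
for all $1\le d\le N+T$ and all $d$-supported $\Delta$. Here $c$ depends only on the constant in Assumption 3. Since $Q(\widehat\Delta)\le0$, it follows that w.h.p.
$$\mathcal H(\widehat\Delta)\le Cn.\tag{5}$$

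## A. Proof of Theorem 3.1

**Part (i).** Replacing each error by $\epsilon_{it}1\{|\epsilon_{it}|\le M\}$ changes $Q$ by at most $2\sum|\epsilon_{it}|1\{|\epsilon_{it}|>M\}$. Apply (4) to the truncated errors and let $M$ grow. Uniform integrability gives $\mathcal H(\widehat\Delta)=o_p(n^2)$, and hence $\|\widehat\Delta\|_1=o_p(n^2)$.

Put $\widetilde F=\widehat X^\top L(L^\top L)^{-1}$. Then $\sum_t\|\widetilde f_t-f_t\|=o_p(n)$, so $V^\top\widetilde F=V^\top F+o_p(\sqrt n)$ is invertible w.h.p. The columns of $\widetilde F$ therefore span the row space of $\widehat X$, and $\widehat X=\widetilde L\widetilde F^\top$ for some $\widetilde L$.

By optimality, $\widetilde l_i$ minimizes the convex function $l\mapsto\sum_tH(Y_{it}-l^\top\widetilde f_t)$. On the ball $\|l-l_i\|\le1$, replacing $\widetilde f_t$ by $f_t$ changes this function by $o_p(n)$, uniformly in $i$ and $l$. By Hoeffding's inequality and a finite net, its increment from $l_i$ to $l$ is then uniformly within $o_p(n)$ of
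$$\sum_tg_{it}\big((l-l_i)^\top f_t\big)\ge cn\|l-l_i\|^2 .$$
Convexity gives $\max_i\|\widetilde l_i-l_i\|=o_p(1)$. The same argument for the columns gives $\max_t\|\widetilde f_t-f_t\|=o_p(1)$. Thus $\|\widehat\Delta\|_{\max}=o_p(1)$.

Step 3 in the proof of Lemma A.1 needs no moments. Together with (3), it yields $0\ge Q(\widehat\Delta)\ge c\|\widehat\Delta\|_F^2-O_p(n)$.

**Part (ii).** Work on the event (4). By (5) and Lemma A.2, $\widehat\Delta=\Delta^\circ+W$, where $\Theta+\Delta^\circ$ has rank $r$, $\|\Delta^\circ\|_F^2\le Cn$, and $W=suv^\top$ with unit vectors $u,v$. It suffices to prove $s\le Cn^{2/3}$, so assume $s\ge n^{2/3}$. Put $\alpha=su$ and $\beta=sv$. Their coordinates are, up to sign, the row and column norms of $W$. Hence $\mathcal H(\alpha),\mathcal H(\beta)\le\mathcal H(W)\le Cn$.

*A variational inequality.* Let $|I|,|J|\le d$. For $z\ne0$ consider the rank-one matrix
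$$W(z)=s\,(u_I/z+u_{I^c})(v_J+zv_{J^c})^\top .$$
It divides $W_{IJ}$ by $z$, multiplies $W_{I^cJ^c}$ by $z$, and leaves the other two blocks unchanged. For $M>1$, let $z=\pm M$ with probabilities $(1\pm1/M)/2$. Then $\mathbb E_zz=1$ and $\mathbb E_z(z-1)^2\le M^2$. The linear term in the change of the loss on $I^c\times J^c$ averages to zero. By (1) and the optimality of $\widehat X$,
$$Q(\Delta^\circ_{IJ}+W_{IJ})\le\mathbb E_zQ(\Delta^\circ_{IJ}+W_{IJ}/z)+\tfrac12M^2\|W_{I^cJ^c}\|_F^2 .$$
Apply (4) to both sides. Lemma A.2 gives $\mathcal H(\Delta^\circ_{IJ})\le Cd$, and convexity gives $\mathcal H(W_{IJ}/z)\le\mathcal H(W_{IJ})/M$. For a large constant $M$ we obtain
$$\mathcal H(W_{IJ})\le C\,\frac{\|\alpha_{I^c}\|^2\|\beta_{J^c}\|^2}{s^2}+C\varphi(d).\tag{A.1}$$

*First application.* Let $n^{8/9}\le d\le N+T$. Let $I$ and $J$ index the $d$ largest coordinates of $\alpha$ and $\beta$ in absolute value, or all coordinates if there are fewer. The remaining coordinates are at most $Cn/d$ in absolute value, so $\|\alpha_{I^c}\|^2,\|\beta_{J^c}\|^2\le Cn^2/d=o(s^2)$. Thus $\|u_I\|,\|v_J\|\ge1/2$, and the first term on the right of (A.1) is at most $Cn^{8/3}/d^2\le Cd$.

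For $d\le N$, let $\alpha_{(d)}$ be the $d$th largest $|\alpha_i|$. The left side of (A.1) is at least $dH(\alpha_{(d)}/2)$. Hence $\alpha_{(d)}\le C\log(e(N+T)/d)$. The same holds for $\beta$.

*Second application.* Take $I=\{i:|\alpha_i|>\log^2n\}$, $J=\{t:|\beta_t|>\log^2n\}$ and $d=\max(|I|,|J|)$. By the preceding bound,
$$\|\alpha_{I^c}\|^2,\ \|\beta_{J^c}\|^2\le n^{8/9}\log^4n+C\sum_{j\le N+T}\log^2\frac{e(N+T)}j\le Cn .$$
Again $\|u_I\|,\|v_J\|\ge1/2$. Therefore $\mathcal H(W_{IJ})\ge cd\log^2n$, which absorbs the term $C\varphi(d)$ in (A.1). Also $\mathcal H(W_{IJ})\ge H(s/4)$. We conclude that $s\le Cn^2/s^2$. ∎

### A.1 Complementary Lemmas

Let $\xi_{it}(x)=H(\epsilon_{it}-x)-H(\epsilon_{it})-g_{it}(x)$ and $\xi(\Delta)=\sum_{i,t}\xi_{it}(\Delta_{it})$.

**Lemma A.1.** *Under Assumptions 2 and 4, for each $\eta>0$ there is a $C$ such that w.h.p.*
$$|\xi(\Delta)|\le\eta\mathcal H(\Delta)+C\varphi(d)$$
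*for all $1\le d\le N+T$ and all $d$-supported $\Delta$.*

**Proof.** Each $\xi_{it}$ is centered, 2-Lipschitz and zero at zero. Since $|H(e-x)-H(e)-H(x)|\le2|e|$, we also have $|\xi_{it}|\le\zeta_{it}:=2|\epsilon_{it}|+2\mathbb E|\epsilon_{it}|$. Using the first property for $|x|\le1$ and the second for $|x|>1$,
$$\mathbb E e^{\lambda\xi_{it}(x)}\le e^{C\lambda^2H(x)}\qquad(|\lambda|\le c).\tag{A.2}$$
Fix a $d\times d$ block, padded with zero errors if $d$ exceeds $N$ or $T$. The *excess* of a class of matrices or vectors is the supremum of $|\xi|-\eta\mathcal H$ over the class. All matrices below have rank at most $2k$ and are supported on the block.

*Step 1: one column in a fixed subspace.* Let $G$ be the excess of a single column ranging over a subspace of dimension at most $2k$. Take a cubic lattice in the subspace with spacing $(2k)^{-1/2}$. Every point $x$ is within distance one of a lattice point $z$, and then $\mathcal H(x)\ge\mathcal H(z)/2-1/2$. By the inequalities of Hoeffding and Dudley, the oscillation of $\xi$ on the unit ball around $z$ has sub-Gaussian norm at most $C$. For a small constant $\lambda>0$, (A.2) and Cauchy–Schwarz give
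$$\mathbb Ee^{\lambda G}\le C\sum_z e^{(C\lambda^2-\lambda\eta/2)\mathcal H(z)}\le C\sum_ze^{-c\|z\|}\le C.$$

*Step 2: matrices on $p\le d$ fixed rows.* We claim that their excess $Z$ satisfies
$$\mathbb P\{Z>C(d+p\log d)+u\}\le Ce^{-cu}.\tag{A.3}$$
We have $Z\le\sum\zeta_{it}$ and $\mathbb P(\sum\zeta_{it}>C_1d^2+u)\le e^{-cu}$ for some $C_1$. This settles $u\ge2C_1d^2$. For smaller $u$ we may assume $\sum\zeta_{it}\le3C_1d^2$, so only matrices with $\|\Delta\|_F\le Cd^2$ matter.

There is a family of at most $(Cd^4)^{2kp}$ subspaces of dimension at most $2k$ such that projecting the columns of any such $\Delta$ on one of them changes it by at most $C$ in $\|\cdot\|_1$. For a fixed subspace, the excess is at most a sum of $d$ independent variables as in Step 1. Chernoff's inequality and a union bound prove (A.3). The same holds for $p$ fixed columns.

*Step 3: entries bounded by one.* Let $Z(R)=\sup_{\|\Delta\|_F\le R}|\xi(\Delta)|$. Symmetrization, contraction and the norm bound for a random sign matrix give $\mathbb EZ(R)\le CR\sqrt d$. The functional Hoeffding inequality gives $\mathbb P\{Z(R)>\eta R^2/4\}\le e^{-cR^2}$ for $R^2\ge Cd$. Sum this over $R^2=2^j(Cd+u)$, $j\ge0$. Since $\mathcal H(\Delta)=\|\Delta\|_F^2/2$ when $\|\Delta\|_{\max}\le1$, the excess of such matrices is larger than $Cd+u$ with probability at most $Ce^{-cu}$.

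*Step 4: all matrices on the block.* We show that their excess obeys the tail bound of Step 3. For bounded $d$, or for $u\ge Cd\log d$, this follows from (A.3) with $p=d$. Otherwise (A.3), with $\eta/2$ in place of $\eta$, lets us restrict attention to $\mathcal H(\Delta)\le Cd\log d$.

Let $I$ be the set of rows on which $\mathcal H$ exceeds $d^{1/4}$. Let $V'$ have orthonormal columns spanning the row space of $\Delta$, and put $J=\{t:\|V'_t\|>d^{-1/3}\}$. For large $d$ we have $|I|,|J|\le d^{4/5}$, and on $I^c\times J^c$,
$$|\Delta_{it}|\le(d^{1/4}+\tfrac12)\,d^{-1/3}\le1.$$
Both $\xi$ and $\mathcal H$ add over the pieces $\Delta_I$, $\Delta_{I^cJ}$ and $\Delta_{I^cJ^c}$. Step 2 and a union bound over $I$ or $J$ handle the first two, and Step 3 handles the last.

Finally, there are at most $e^{2\varphi(d)}$ blocks, and $\varphi(d)\ge\max\{d,\log(N+T)\}$. Take $u=C\varphi(d)$ and sum over the blocks and over $d$. ∎

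The second lemma separates the true factors from the spare ones by Wedderburn's rank reduction.

**Lemma A.2.** *Let Assumption 1 hold and let $n$ be large. Suppose that $X=\Theta+\Delta$ has rank at most $r+m$ and that $\mathcal H(\Delta)\le\mu n$, where $1\le\mu\le\log n$. Put*
$$\Gamma=U^\top XV,\quad a=(I-UU^\top)\Delta V,\quad b=\Delta^\top U,\quad \Xi=a\Gamma^{-1}b^\top(I-VV^\top),$$
$$\Delta^\circ=Ub^\top+aV^\top+\Xi,\qquad W=\Delta-\Delta^\circ .$$

*(i) $\|\Gamma^{-1}\|\le C/n$, $\|a\|_F+\|b\|_F\le C\mu\sqrt n$ and $\|\Xi\|_F\le C\mu^2$. If $|I|,|J|\le d$, then $\|\Delta^\circ_{IJ}\|_F^2\le C\mu^4d$.*

*(ii) $\Theta+\Delta^\circ$ has rank $r$, $W$ has rank at most $m$, $U^\top W=0$ and $WV=0$.*

*(iii) $\frac12\min\{s_j(W),cn\}\le s_{r+j}(X)\le s_j(W)$ for $1\le j\le m$.*

**Proof.** By (2), $\|\Delta V\|_F+\|\Delta^\top U\|_F\le C\mu\sqrt n=o(n)$. With the row bounds on $U$ and $V$, this gives (i). Put $\bar b=(I-VV^\top)b$. Then $XV=U\Gamma+a$ and $U^\top X=\Gamma V^\top+\bar b^\top$, so
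$$\Theta+\Delta^\circ=XV\Gamma^{-1}U^\top X.$$
This matrix has rank $r$, and it follows that $U^\top W=0$ and $WV=0$. Multiplying out gives
$$X=(I+a\Gamma^{-1}U^\top)\,(U\Gamma V^\top+W)\,(I+V\Gamma^{-1}\bar b^\top).$$
The outer factors are within $o(1)$ of the identity. The nonzero singular values of the middle factor are those of $\Gamma$ together with those of $W$. This gives the rank of $W$ and the lower bound in (iii). The upper bound holds because $X-W$ has rank $r$. ∎

## B. Proof of Theorem 3.2

In this section $c,C$ do not depend on $B$, while $O(\cdot)$ and $o(\cdot)$ may. All statements hold w.h.p. for a fixed large $B$. Partition matrices after the first $m$ rows and columns, and write
$$E=\begin{pmatrix}E_{11}&x_0^\top\\ y_0&E_{22}\end{pmatrix}.$$
Then $\|x_0\|_F+\|y_0\|_F\le CB\sqrt n$. The first $m$ rows of $U$ and $V$ vanish, and we use the same letters for their lower parts. Let $Q_2$ be the function $Q$ of the lower right block. It satisfies (4) with constants free of $B$.

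**Step 1: a reference fit.** Let $X^*=\Theta_{22}+\Delta^*$ be a measurable choice of the Huber fit of rank at most $r$ to $Y_{22}$. Put $Z=\psi(E_{22}-\Delta^*)$, which is independent of $(x_0,y_0)$. By Theorem 3.1(i), $\|\Delta^*\|_{\max}\le1/4$. Lemma A.2 applies to $X^*$ with $W=0$ and $\mu\le C$. For all $1\le d\le N+T$ and $|I|,|J|\le d$,
$$\begin{gathered}\|Z_{IJ}\|\le C\sqrt{\varphi(d)},\qquad\|(Zx_0)_I\|_F+\|(Z^\top y_0)_J\|_F\le CB\sqrt{n\varphi(d)},\\ \|y_0^\top Zx_0\|_F\le B^2n\log n.\end{gathered}\tag{B.1}$$
The first bound holds for $\psi(E_{22})$ by a union bound over $I,J$, and it passes to $Z$ because $\|\Delta^*_{IJ}\|_F\le C\sqrt d$. In particular $\|Z\|\le C\sqrt n$. Given $Z$, the columns of $Zx_0$ and $Z^\top y_0$ are Gaussian with covariance at most $CB^2n$ times the identity, so a union bound gives the second. The third follows from Chebyshev's inequality and $\|Z\|_F^2\le NT$.

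The first-order conditions for $X^*$ are $Z^\top X^*=0$ and $ZX^{*\top}=0$. In the notation of Lemma A.2, the first gives $Z^\top U=-Z^\top a^*\Gamma^{*-1}$, and the second is symmetric. Hence
$$\|Z^\top U\|_F+\|ZV\|_F\le C.\tag{B.2}$$

**Step 2: a competitor.** Let $K=(B^2n)^{2/3}$. The matrix
$$\begin{pmatrix}KI_m&x_0^\top\\ y_0&X^*+y_0x_0^\top/K\end{pmatrix}$$
has rank at most $k$. By (1) and (B.1), its loss is at most $\mathcal H(E_{22}-\Delta^*)+CK$. Put $\widehat h=\mathcal H(\widehat\Delta_{12}^\top-x_0)+\mathcal H(\widehat\Delta_{21}-y_0)$. Optimality gives
$$\mathcal H(E_{11}-\widehat\Delta_{11})+\widehat h+Q_2(\widehat\Delta_{22})-Q_2(\Delta^*)\le CK.\tag{B.3}$$
Since $Q_2(\Delta^*)\le0$, (4) yields $\mathcal H(E_{11}-\widehat\Delta_{11})+\widehat h+\mathcal H(\widehat\Delta_{22})\le Cn$.

**Step 3: the shape of the minimizer.** Apply Lemma A.2 to $\widehat X$, with $\mu=O(1)$, and write
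$$W=\begin{pmatrix}A&x^\top\\ y&G\end{pmatrix},\qquad h=1+\mathcal H(x-x_0)+\mathcal H(y-y_0).$$
The lower parts of $a$ and $b$ depend only on $\widehat\Delta_{22}$, so by (2) their norms are at most $C\sqrt n$. Thus $\|\Xi_{22}\|_F\le C$ and $\mathcal H(G)\le Cn$. Their upper parts are $\widehat\Delta_{12}V$ and $\widehat\Delta_{21}^\top U$. These have norm at most $C\sqrt{\widehat h}+\log n$, by (2) and because $x_0^\top V$ and $y_0^\top U$ are $O_p(1)$. Hence, for a constant $C_2$,
$$A=\widehat\Delta_{11}+O(1),\qquad h\le C\widehat h+C\log^2n\le C_2n.\tag{B.4}$$

Let $\Omega$ be the set of entries of the lower right block with $|\epsilon_{it}|\le1/4$, and let $\pi>0$ be the probability of this event. Call row $i$ *good* if $\|y_{0i}\|\le C_3B$ and $\|y_i-y_{0i}\|\le\sqrt B$. Let $\Phi=(U,\ y/(B\sqrt N))$, so that $\|\Phi_i\|\le C/\sqrt n$ on good rows. If $C_3$ and then $B$ are large enough, then
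$$\sum_{i\text{ good},\ (i,t)\in\Omega}\Phi_i\Phi_i^\top\succeq\frac\pi2I_k\qquad\text{for every }t.\tag{B.5}$$
To see this, first replace $y$ by $y_0$ and impose only $\|y_{0i}\|\le C_3B$. By Hoeffding's inequality, the sum is within $o(1)$ of its mean, uniformly in $t$. That mean is at least $(3\pi/4)I_k$ for large $C_3$. The second condition deletes at most $2h/\sqrt B$ rows. This deletion, and restoring $y$ on the remaining rows, each change the sum by at most $C/\sqrt B$. Good columns are defined in the same way from $x$, and they satisfy the analogue of (B.5).

In particular, $s_m(x),s_m(y)\ge cB\sqrt n$. Since $W$ has rank at most $m$, its first $m$ columns span its column space. Its first $m$ rows have rank $m$, so $A$ is invertible and $G=yA^{-1}x^\top$. Define $\nu\ge0$ by
$$\nu^2=B^2n\big(\|A^{-1}x^\top\|_F^2+\|yA^{-1}\|_F^2\big),\qquad\text{so that}\qquad\|A^{-1}\|\le\frac{C\nu}{B^2n}.\tag{B.6}$$

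Fix $t$ and put $w=B\|A^{-1}x_t\|$. On good rows $|G_{it}|\le Cw$, and by (B.5) the squares of these entries sum to at least $cnw^2$. Hence $cnw^2/(1+w)\le\mathcal H(G)\le Cn$, so $w\le C$. Thus $|G_{it}|\le C$ on every good row, and likewise on every good column.

**Step 4: curvature.** Put $M=\widehat\Delta_{22}-\Delta^*$. By Steps 1 and 3,
$$M=G+Ub'^\top+a'V^\top+\Xi',\qquad\|a'\|_F+\|b'\|_F\le C\sqrt n,\quad\|\Xi'\|_F\le C,$$
where $\Xi'$ has rank at most $2r$. With $\rho_{it}=\rho(\epsilon_{it}-\Delta^*_{it},M_{it})\ge0$,
$$Q_2(\widehat\Delta_{22})-Q_2(\Delta^*)=\sum_{i,t}(\rho_{it}-Z_{it}M_{it}).\tag{B.7}$$
On good rows $|M_{it}|\le C$, so (1) gives $\rho_{it}\ge cM_{it}^2$ at those of their entries that lie in $\Omega$.

Write $M-\Xi'=\Phi R^\top+a''V^\top$, where
$$R=\big((I-VV^\top)b',\ B\sqrt N\,xA^{-\top}\big),\qquad a''=a'+Ub'^\top V.$$
Since $WV=0$ implies $x^\top V=0$, we have $R^\top V=0$. Let $a''_g$ be $a''$ restricted to good rows. Square $M-\Xi'$ entrywise and sum over the entries of $\Omega$ in good rows. There are three terms.

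* The square of $\Phi R^\top$ contributes at least $\frac\pi2\|R\|_F^2$, by (B.5).
* The square of $a''V^\top$ contributes at least $\frac\pi2\|a''_g\|_F^2$, since Hoeffding's inequality gives $\sum_{t:(i,t)\in\Omega}V_tV_t^\top\succeq\frac\pi2I_r$ for all $i$.
* In the cross term, $R^\top V=0$ lets us replace the indicator matrix $1_\Omega$ by its centered version, which has norm at most $C\sqrt n$. This matrix is paired with $kr$ rank-one matrices, whose factors are entrywise products of a column of $\Phi$ with one of $a''_g$, and of a column of $R$ with one of $V$. The cross term is thus at most $Cn^{-1/2}\|a''_g\|_F\|R\|_F$ in absolute value.

The total is at least $c\|R\|_F^2\ge cB^2n\|A^{-1}x^\top\|_F^2$. Repeating the argument for good columns and averaging,
$$\sum_{i\text{ good or }t\text{ good}}\rho_{it}\ge c\nu^2-C.\tag{B.8}$$

**Step 5: the linear term.** Put $\vartheta=\log(eC_2n/h)\ge1$ and $\lambda=\sqrt B\,\vartheta$. Write $y=y^{(0)}+y^{(1)}+y^{(2)}+y^{(3)}$. Here $y^{(0)}=y_0$, and the other pieces contain the rows of $y-y_0$ with norm in $[0,1]$, $(1,\lambda]$ and $(\lambda,\infty)$, respectively. Split $x$ in the same way. Then
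$$\|y^{(1)}\|_F^2\le2h,\qquad\|y^{(2)}\|_F^2\le2\lambda h,\qquad\|y^{(j)}A^{-1}\|_F\le\frac{C\nu}{B\sqrt n}\quad(0\le j\le3),$$
where the last bound uses (B.6). The pieces of $x$ obey the corresponding bounds.

The pieces with index 2 and 3 together occupy at most $d_1=\min(2h,N+T)$ rows. Those with index 3 occupy at most $d_2=\max(1,2h/\lambda)$ rows. Since $h\vartheta^2\le Cn$,
$$\lambda h\,\varphi(d_1)\le C\sqrt B\,h^2\vartheta^2\le C\sqrt B\,hn,\qquad\varphi(d_2)\le CB^{-1/4}h+C\log n.\tag{B.9}$$

Let $I$ and $J$ be the row supports of $y^{(3)}$ and $x^{(3)}$. They contain no good row or column, so $I\times J$ is not used in (B.8). By (4) and Lemma A.2(i), its contribution to (B.7) is
$$Q_2\big((\widehat\Delta_{22})_{IJ}\big)-Q_2(\Delta^*_{IJ})\ge-C\varphi(d_2).$$

It remains to bound $\langle Z,M-M_{IJ}\rangle$. By (B.1) and (B.2),
$$|\langle Z,M-G\rangle|\le C\sqrt n,\qquad|\langle Z,(M-G)_{IJ}\rangle|\le C\varphi(d_2).$$
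Next, $\langle Z,G\rangle$ is the sum of the sixteen terms $T_{jj'}=\langle Z,y^{(j)}A^{-1}x^{(j')\top}\rangle$. By (B.1), (B.6) and (B.9), they satisfy the following bounds, as do the terms with the indices exchanged:
$$\begin{aligned}
|T_{1j}|&\le C\sqrt n\,\sqrt h\,\frac{\nu}{B\sqrt n}=CB^{-1}\nu\sqrt h&&(0\le j\le3),\\
|T_{2j}|&\le C\sqrt{\varphi(d_1)}\,\sqrt{\lambda h}\,\frac{\nu}{B\sqrt n}\le CB^{-3/4}\nu\sqrt h&&(j=0,2,3),\\
|T_{30}|&\le C\nu\sqrt{\varphi(d_2)},\qquad|T_{00}|\le C\nu\log n.
\end{aligned}$$
For the remaining term, note that
$$G_{IJ}-y^{(3)}A^{-1}x^{(3)\top}=(y_0)_IA^{-1}x_J^\top+y^{(3)}A^{-1}(x_0)_J^\top.$$
This matrix is supported on $I\times J$, has rank at most $2m$ and has Frobenius norm at most $C\nu$. Therefore $|T_{33}-\langle Z,G_{IJ}\rangle|\le C\nu\sqrt{\varphi(d_2)}$. Altogether,
$$|\langle Z,G-G_{IJ}\rangle|\le CB^{-1/8}\nu\sqrt h+C\nu\log n .$$
Combining these bounds with (B.7), (B.8) and Young's inequality,
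$$Q_2(\widehat\Delta_{22})-Q_2(\Delta^*)\ge c\nu^2-CB^{-1/4}h-C\sqrt n.$$

**Step 6: conclusion.** Insert this in (B.3) and use (B.4). For large $B$, the term $CB^{-1/4}h$ is absorbed by $\widehat h/2$, up to $C\log^2n$. Hence
$$\|A\|_F+h+\nu^2\le CK.$$
By (B.6), $\|A^{-1}\|\le C\sqrt K/(B^2n)=C/K$. Therefore $s_m(W)\ge s_m(A)\ge cK$. Moreover, $\|x\|_F+\|y\|_F\le CK$ and $\|G\|_F\le\|yA^{-1}\|_F\|x\|_F=o(K)$, so $s_1(W)\le CK$. Since $K^2/(NT)\asymp B^{8/3}n^{-2/3}$, Lemma A.2(iii) completes the proof. ∎

## C. Proof of Theorem 3.3

Take a small $\kappa\in(0,1/2)$ and then an integer $q$ with $B:=\kappa^3q\ge2$. In this section $c,C$ do not depend on $\kappa$ or $q$, while $O(\cdot)$ and $o(\cdot)$ may. Put $\Lambda=(\ell+1)B\mathcal A$. Then
$$\ell\log q=(1+o(1))\log n,\qquad n=o(\Lambda),\qquad\Lambda=o(n\log n),\qquad\mathcal H(S)\le m\Lambda .$$

Condition on the signs, and multiply row $i$ by $\omega_i$ and column $t$ by $\omega'_t$. This preserves the loss, singular values and Assumption 1. We may therefore assume that $\epsilon_{it}=S_{it}+z_{it}$. Lemma A.1 applies to these errors, since it does not require symmetry. Here
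$$g_{it}(x)=g(x-S_{it})-g(S_{it}),\qquad g(x)=\mathbb E[H(z_{11}-x)-H(z_{11})],$$
and $cH\le g\le H$ by (3).

**Step 1: the staircase is cheap to fit.** Let $W_0$ equal $B(\kappa q)^{b-a}$ on $I_{a,j}\times J_{b,j}$, for all $a,b,j$, and zero elsewhere. It has rank $m$ and agrees with $S$ on the blocks with $a=b$. The block $(a,b)$ has $\mathcal Aq^{a-b}$ entries. Using $H(x)\le|x|$ when $b>a$ and $H(x)\le x^2/2$ when $b<a$,
$$\mathcal H(W_0-S)\le m(\ell+1)\mathcal A\sum_{j\ge1}\Big(B\kappa^j+\tfrac12B^2(\kappa^2q)^{-j}\Big)\le3m\kappa\Lambda .$$
Since $Q(\widehat\Delta)\le Q(W_0)$, Lemma A.1 with $\eta=\kappa$ gives, w.h.p.,
$$c\mathcal H(\widehat\Delta-S)\le\mathcal H(W_0-S)+\kappa\mathcal H(\widehat\Delta)+\kappa\mathcal H(W_0)+O(n).$$
Bound $\mathcal H(\widehat\Delta)$ by $2\mathcal H(\widehat\Delta-S)+2\mathcal H(S)$, and $\mathcal H(W_0)$ likewise. For small $\kappa$ we obtain $\mathcal H(\widehat\Delta-S)\le C\kappa\Lambda$.

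In particular $\mathcal H(\widehat\Delta)\le n\log n$, so Lemma A.2 applies with $\mu=\log n$. Let $I$ and $J$ be the unions of all the row sets and all the column sets. Then $\|\Delta^\circ_{IJ}\|_F^2=O(n\log^4n/n_0)=o(n)$. The matrix $W$, of rank at most $m$, therefore satisfies
$$\mathcal H(W_{IJ}-S)\le C\kappa\Lambda.\tag{C.1}$$

**Step 2: every such fit is large.** Let $M_{ab}$ be the $m\times m$ matrix whose $(j,j')$ entry is the average of $W$ over $I_{a,j}\times J_{b,j'}$. By (C.1) and Jensen's inequality, the numbers
$$e_a=\frac1B\Big\{\mathcal H(M_{aa}-BI_m)+\sum_{b<a}q^{a-b}\mathcal H(M_{ab})\Big\}$$
sum to at most $C\kappa(\ell+1)$. Hence there are levels $a_1<\dots<a_p$, with $p\ge(1-C\kappa)\ell$, at which $e_a\le1/4$. At each such level,
$$\|M_{aa}-BI_m\|_F\le B/4+1/2\le B/2,\qquad H(\|M_{ab}\|_F)\le B/(4q)\le1/2\quad(b<a).$$
Thus $\|M_{aa}^{-1}\|\le2/B$ and $\|M_{ab}\|\le1$.

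Since $W$ has rank at most $m$, we can write $M_{ab}=\Phi_aR_b^\top$ with $m\times m$ factors. They are invertible at the selected levels, so the following product telescopes:
$$M_{a_1a_p}^{-1}=M_{a_pa_p}^{-1}\,M_{a_pa_{p-1}}\,M_{a_{p-1}a_{p-1}}^{-1}\cdots M_{a_2a_1}\,M_{a_1a_1}^{-1}.$$
Its norm is at most $(2/B)^p$. Averaging over disjoint sets is a contraction, and therefore
$$s_m(W)\ge s_m(M_{a_1a_p})\ge(B/2)^p\ge n^{\gamma-o(1)},\qquad\gamma=(1-C\kappa)\frac{\log(\kappa^3q/2)}{\log q}.$$
Choose $\kappa$ small and then $q$ large, so that $\gamma>1-\delta/2$. Lemma A.2(iii) gives $\widehat\sigma_k>n^{-\delta}$ for large $n$. ∎

**Remark C.1.** Suppose that the entries of the fit are constrained to a fixed interval containing those of $\Theta$. For the cross, (4) then gives $\|\widehat\Delta\|_F^2=O_p(n)$ directly. For the staircase, $g''$ is bounded below on compact sets, so $g_{it}(x)\ge c'x^2-g'(S_{it})x$ on the relevant range, for some $c'>0$. The matrix $(g'(S_{it}))$ has norm at most $\sqrt{\mathcal A}\le\sqrt n$. Lemma A.1 gives
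$$0\ge Q(\widehat\Delta)\ge\tfrac12c'\|\widehat\Delta\|_F^2-C\sqrt n\,\|\widehat\Delta\|_F-O(n),$$
and again $\|\widehat\Delta\|_F^2=O_p(n)$.

## D. Proof of Corollary 3.4

(i) For $k=r+1$, Theorem 3.1(ii) and Weyl's inequality give $\widehat\sigma_r\ge c$ and $\widehat\sigma_{r+1}\le Cn^{-2/3}$ w.h.p. This proves sufficiency. Now let $k>r$, and suppose that $Pn^{2/3}$ is bounded along a subsequence. In Theorem 3.2, choose $B$ so that $cB^{8/3}$ exceeds this bound. Then $\widehat r=k$ w.h.p. along the subsequence.

(ii) This is immediate from Theorem 3.3.

(iii) We have $|\widetilde X_{it}-\Theta_{it}|\le\min(|\widehat\Delta_{it}|,2M)$. By (5), $\|\widetilde X-\Theta\|_F^2\le C\mathcal H(\widehat\Delta)\le Cn$ w.h.p. Weyl's inequality then gives $s_r(\widetilde X)^2/(NT)\ge c$ and $s_{r+1}(\widetilde X)^2/(NT)\le C/n$. ∎
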